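\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rw}{\operatorname{rw}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FOtwo}{$\text{FO}^2$}
\newcommand{\UFOtwo}{$\text{UFO}^2$}
\newcommand{\Ctwo}{$\text{C}^2$}

\title{Weighted First-Order Model Counting\\ with Arbitrary Classes of Binary Evidence:\\ A Conditional Dichotomy by Rational Rank-Width}
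\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) for two-variable logic is $\mathsf{\#P}$-hard under binary evidence, but tractable when the evidence has bounded Boolean rank or bounded treewidth. We ask which other classes of evidence are tractable, without any closure or computability assumption on the class. Let unary evidence and symmetric weights be part of the input, and assume that SAT on $\ell$ bits needs circuits of size $2^{\ell^{\delta}}$ for some $\delta>0$ and all large $\ell$. We prove that a class admits a quasi-polynomial algorithm for universal two-variable sentences, with an exponent polynomial in the length of the sentence and its number of 1-types, if and only if its rank-width \emph{over the rationals} is polylogarithmic in the domain size $n$. For one fixed sentence we prove a slightly weaker bound: quasi-polynomial time forces rational rank-width $(\log n)^{O(\log\log\log n)}$. Both lower bounds come from an unconditional simulation theorem. It implies that every single piece of evidence of rational rank-width $k$ lets a fixed sentence decide, by a non-uniform reduction, SAT instances of size $k^{\Omega(1/\log\log k)}$.
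\end{abstract}

\section{Introduction}

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a finite domain. Exact inference in Markov logic networks and related formalisms reduces to it. For the two-variable fragment \FOtwo{} and its extension \Ctwo{} by counting quantifiers, the sum can be computed in time polynomial in the domain size $n$ \citep{vdb11,vmd14,beame15,kuzelka21}. Such fragments are called \emph{domain-liftable}.

In applications, some relations are observed. For example, take the sentence
\[
\forall x\forall y:\ F(x,y)\leftrightarrow\bigl(R(x,y)\land S(x)\land\lnot S(y)\bigr)
\]
and fix $R$ to be the edge relation of a graph. If $F$ has weight $t$, the WFOMC is the generating polynomial of the cuts of that graph. Such \emph{binary evidence} makes the problem $\mathsf{\#P}$-hard \citep{vd12}. Tractability returns if the evidence has bounded Boolean rank \citep{vd13} or, by a recent theorem of \citet{kula25}, if its Gaifman graph has bounded treewidth. These conditions are incomparable, so neither is necessary. It is natural to ask where the boundary lies.

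For ground graphical models, large treewidth is known to be an obstacle under suitable hypotheses \citep{csh08,kbg10,marx10}. Those lower bounds choose a separate potential for each edge, and in particular they can switch edges off. With symmetric weights this is impossible: a complete graph is as easy as an empty one. A lower bound for WFOMC has to use the evidence exactly as it is given.

\subsection{Our Contributions}

We locate the boundary at the scale of quasi-polynomial time, for \emph{every} class of binary evidence over a fixed vocabulary. The parameter is the rational rank-width $\rw_\Q$ of \citet{osv14}. Throughout, unary evidence and symmetric weights are part of the input, and (H) is the hypothesis on SAT from the abstract.

\begin{itemize}
\item Under (H), a class has a quasi-polynomial algorithm for all universal two-variable sentences, with an exponent polynomial in their length and number of 1-types, if and only if $\rw_\Q\le(\log n)^{O(1)}$ (Theorem~\ref{thm:dichotomy}). The algorithm of \citet{kula25} depends on the sentence in this way.
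\item Under (H), there is one sentence for which quasi-polynomial time already forces $\rw_\Q\le(\log n)^{O(\log\log\log n)}$ (Theorem~\ref{thm:fixed}). For fixed sentences we therefore fall short of an exact dichotomy by the factor $\log\log\log n$ in the exponent.
\item Unconditionally, every piece of evidence with $\rw_\Q\ge k$ lets this sentence decide SAT on $k^{\Omega(1/\log\log k)}$ bits by a non-uniform reduction (Corollary~\ref{cor:sim}). The reduction changes neither the domain nor the binary evidence.
\end{itemize}

Rank-width over $\F_2$, the usual version of the parameter, would give a wrong answer (Example~\ref{ex:ip}). The matching algorithm is a short combination of known ideas, and the contribution is the lower bound. Its proof examines the entrywise products of rows of the evidence matrix. If these span a large real space, we simulate constraints by adding up many weak interactions. If they never do, then the fact that the entries are $0$ and $1$ forces enough structure to simulate constraints by exact linear algebra modulo a small prime. We make no attempt to optimize the constants, which are very large.

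\begin{remark}
The closest lower bounds are the converses to Courcelle's theorem of \citet{kt10} and \citet{ganian14}. From the latter we take the use of a non-uniform hypothesis. Both concern monadic second-order logic on classes closed under subgraphs. For dense graphs, \citet{co07} showed that unbounded rank-width lets monadic second-order logic with parity define arbitrarily large grids. That result is qualitative and uses a much stronger logic, whereas we need nearly polynomial bounds with two variables.
\end{remark}

\section{Preliminaries}

Logarithms are to base $2$ unless written $\ln$. The submatrix of $A$ with rows $X$ and columns $Y$ is $A[X,Y]$.

\subsection{WFOMC with Evidence}

A \UFOtwo{} sentence has the form $\Psi=\forall x\forall y\,\psi(x,y)$, where $\psi$ is quantifier-free and uses unary and binary predicates. Each predicate has one rational weight for its true ground atoms and one for its false ground atoms. The weight $W$ of a set of literals is the product of their weights. A \emph{1-type} assigns truth values to the atoms in the single variable $x$, and it is \emph{valid} if it satisfies $\psi(x,x)$. A \emph{2-table} assigns truth values to the atoms containing both $x$ and $y$. We write $\nu$ for the number of valid 1-types and put $\|\Psi\|=|\Psi|+\nu$.

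Fix a finite vocabulary of binary \emph{evidence predicates}. \emph{Binary evidence} $\E$ on the domain $\Delta=\{1,\dots,n\}$ interprets them on all pairs of distinct elements. This is the closed-world form, to which the open-world form reduces \citep{kula25}. The \emph{colour} $\chi(a,b)$ is the 2-table over the evidence predicates that $\E$ gives to $(a,b)$. It is \emph{null} if all its atoms are false. \emph{Unary evidence} fixes some ground literals on single elements. The WFOMC is the total weight of the models of $\Psi$ that agree with the evidence, namely
\begin{equation}\label{eq:wfomc}
\sum_{\tau}\ \prod_{a\in\Delta}W(\tau_a)\prod_{a<b}r^{\chi(a,b)}_{\tau_a,\tau_b}.
\end{equation}
Here $\tau$ assigns valid 1-types consistent with the unary evidence. The number $r^{\chi}_{s,t}$ is the total weight of the 2-tables that extend $\chi$ and satisfy $\psi(x,y)\land\psi(y,x)$ when $x,y$ have 1-types $s,t$.

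\subsection{Complexity of WFOMC}

An instance consists of binary evidence, unary evidence and the weights. Its length is denoted by $N\ge n$. For a fixed sentence, \eqref{eq:wfomc} is a polynomial in the weights whose coefficients are model counts under cardinality constraints. Thus one may use unit weights and input cardinality bounds instead.

\begin{definition}[Quasi-Liftability]
A class $\mathfrak E$ of binary evidence is \emph{quasi-liftable for $\Psi$} if the instances with binary evidence in $\mathfrak E$ can be solved in time $2^{(\log N)^{O(1)}}$. It is \emph{uniformly quasi-liftable} if one algorithm, which also receives a \UFOtwo{} sentence $\Psi$, solves them in time $2^{(\|\Psi\|\log N)^{O(1)}}$.
\end{definition}

Our conditional results use a weak non-uniform form of the Exponential Time Hypothesis:
\begin{quote}
(H) There is $\delta>0$ such that, for all sufficiently large $\ell$, no Boolean circuit of size $2^{\ell^\delta}$ decides the satisfiability of formulas encoded by $\ell$ bits.
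\end{quote}

\subsection{Rank-Width and Decompositions}

For a non-null colour $\chi$, let $A_\chi$ be the $0/1$ matrix of the pairs of colour $\chi$.

\begin{definition}[Rank-Width]
Over a field $\F$, the \emph{cut-rank} of $U\subseteq\Delta$ is $\rho_\F(U)=\max_\chi\rank_\F A_\chi[U,\Delta\setminus U]$. A \emph{decomposition} is a tree of maximum degree three with leaf set $\Delta$. Its width is the largest cut-rank of the set of leaves on one side of an edge. The \emph{rank-width} $\rw_\F(\E)$ is the least width of a decomposition. For a graph we use its adjacency matrix.
\end{definition}

If the Gaifman graph has treewidth $k$, then $\rw_\Q\le k+1$, because a tree decomposition yields cuts whose edges are covered by a bag. Bounded Boolean rank also bounds $\rw_\Q$, because it bounds the number of distinct rows in each cut.

\begin{example}\label{ex:ip}
Let $\Delta=\F_2^d$, and let $R(a,b)$ hold when $\ip ab=1$. Then $\rw_{\F_2}\le\log n$. Every decomposition has a cut with at least $n/3$ elements on each side. On this cut the matrix $((-1)^{\ip ab})$ has squared Frobenius norm at least $2n^2/9$ and operator norm at most $\sqrt n$. Hence $\rw_\Q\ge 2n/9-1$.
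\end{example}

It is convenient to replace the evidence by one bipartite graph $G_\E$. Each element $a$ \emph{owns} a vertex $\beta_a$ and two vertices $\alpha_{\chi,a},\alpha'_{\chi,a}$ for each non-null colour $\chi$. Both $\alpha_{\chi,a}$ and $\alpha'_{\chi,a}$ are adjacent to every $\beta_b$ with $\chi(a,b)=\chi$. In addition, $\alpha_{\chi,a}$ is adjacent to $\beta_a$.

\begin{lemma}\label{lem:graph}
Over every field, $\rw(G_\E)=O(\rw(\E)+1)$. A decomposition of $G_\E$ of width $w$, restricted to the leaves $\beta_a$, is a decomposition of $\E$ of width at most $2w$.
\end{lemma}

\begin{proof}
For the first claim, replace each leaf $a$ by a tree on the vertices it owns. An old cut now consists of boundedly many blocks of rank at most $\rw(\E)$, and a new cut has a side of bounded size.

For the second, let $X$ have cut-rank at most $w$ in $G_\E$, put $U=\{a:\beta_a\in X\}$, and fix $\chi$. If $a\in U$ and neither $\alpha_{\chi,a}$ nor $\alpha'_{\chi,a}$ is in $X$, their rows differ on $X$ by the unit vector at $\beta_a$. So there are at most $w$ such $a$. The other rows of $A_\chi[U,\Delta\setminus U]$ form a submatrix of the cut matrix of $X$.
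\end{proof}

\begin{lemma}[{\citealp{os06}; \citealp[Theorem 3.1]{osv14}}]\label{lem:os}
For an $n$-vertex graph of rational rank-width $k$, a decomposition of rational width at most $3k+1$ can be found in time $2^{O(k)}n^{O(1)}$.
\end{lemma}

\section{Approach}

We first give the algorithm. We then state the simulation theorem and derive the lower bounds from it. The simulation theorem is proved in Section~\ref{sec:proof}.

\subsection{The Recursion and Its Time Complexity}

Dynamic programming over counts of spins was used on graphs of bounded clique-width by \citet{kotek12}, and on the interaction matrix of the 1-types by \citet{zheng26}. We bound the number of table entries by the rational-rank argument of \citet{osv14}.

Let $k=\rw_\Q(\E)$. Lemmas~\ref{lem:graph} and~\ref{lem:os} give a decomposition of $\E$ of width $O(k+1)$, which we root by subdividing an edge. Let $U$ be the set of leaves below a node. The \emph{profile} of an assignment $\tau$ on $U$ records the number of elements of each 1-type $s$. For each $b\notin U$ and each colour $\chi$, it also records the number of $a\in U$ with $\tau_a=s$ and $\chi(a,b)=\chi$.

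For fixed $s$ and non-null $\chi$, these numbers form a vector in the row space of $A_\chi[U,\Delta\setminus U]$. It is determined by at most $\rho_\Q(U)$ fixed coordinates, each in $\{0,\dots,n\}$. The numbers for the null colour follow by subtraction. Hence there are $n^{O(\nu(k+1))}$ profiles.

For each profile we store one assignment with that profile. We also store the sum, over all such assignments, of the product of the factors of \eqref{eq:wfomc} inside $U$. Suppose a node joins $U_1$ and $U_2$. The product of the factors between $U_1$ and $U_2$ is unchanged when the assignment on either side is replaced by another with the same profile. So is the profile of the union. We can therefore process each pair of profiles using the stored assignments, and add up the table at the root.

\begin{theorem}\label{thm:alg}
WFOMC for \UFOtwo{} with unary evidence and binary evidence of rational rank-width $k$ can be computed in time $2^{O(|\Psi|)}N^{O(\nu(k+1))}$.
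\end{theorem}

As in \citet{kula25}, the reductions of \citet{vmd14} and \citet{kuzelka21} leave the evidence untouched. They give time $N^{O(k+1)}$ for every fixed \Ctwo{} sentence with cardinality constraints.

\subsection{The Simulation Framework}

Let $G$ be a graph with vertex set $V$ and adjacency matrix $A$, let $p$ be a prime, and let $c$ be a sufficiently large absolute constant. A \emph{state} consists of vectors $x,x'\in\{0,\dots,p-1\}^c$, an exponent $e\in\{0,\dots,p-1\}$ and a sign $\varepsilon$. A \emph{label} is a multiset of states. For an assignment $\lambda$ of labels to the vertices, put
\[
Z_\lambda(t)=\sum\ \prod_{v\in V}\varepsilon_v\,t^{\,e_v+\ip{x'_v}{(Ax)_v}},
\qquad (Ax)_v=\sum_u A_{vu}x_u,
\]
where the sum chooses one state from the label of each vertex. We use two kinds of labels.

\paragraph{Linear Labels}
Such a label is given by a subspace $\Lambda\subseteq\F_p^c\times\F_p^c$ and a Boolean relation on at most six coordinates of $x$, which also confines those coordinates to $\{0,1\}$. It has one state for each $x'$ and each $(x,y)\in\Lambda$ with $x$ satisfying the relation. The sign is positive and $e=-\ip{x'}y\bmod p$. If all labels are linear, summing over $x'$ shows that $Z_\lambda(e^{2\pi i/p})$ is $p^{c|V|}$ times the number of solutions of the local constraints together with $y=Ax$ over $\F_p$.

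\paragraph{Analog Labels}
Such a label is given by a relation on $x\in\{0,1\}^{12}$ and by $\sigma\in\{0,\pm1\}^6$. The other coordinates are zero. For each allowed $x$, its states are the signed monomials in the expansion of
\begin{equation}\label{eq:analog}
\prod_{i=1}^{6}\Bigl(1+\sigma_i(t^{z_{2i-1}}-1)(t^{z_{2i}}-1)\Bigr),\qquad z=(Ax)_v.
\end{equation}

In total there are $p^{O(1)}$ labels, each with $p^{O(1)}$ states.

\begin{lemma}\label{lem:sentence}
There is a \UFOtwo{} sentence $\Psi_p$ with $\|\Psi_p\|=p^{O(1)}$ such that, for every $\E$ and every labelling $\lambda$ of $G_\E$, the polynomial $Z_\lambda$ can be computed in time $(np)^{O(1)}$ from WFOMC queries to $\Psi_p$ with binary evidence $\E$.
\end{lemma}

\begin{proof}
A \emph{joint state} of an element chooses a label and one of its states for each vertex that the element owns. Introduce one unary predicate per joint state, require exactly one of them at each element, and require the evidence predicates to be irreflexive. Unary evidence excludes the joint states whose labels disagree with $\lambda$. The weight of a joint state collects its signs, its factors $t^{e_v}$, and the powers of $t$ from edges between its own vertices.

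For $a\ne b$, consider $\sum A_{vu}\ip{x'_v}{x_u}$ over the vertices $v$ owned by $a$ and $u$ owned by $b$. This is an integer $i=O(p^2)$ determined by $\chi(a,b)$ and the two joint states, and it is zero for the null colour. For each $i\ge1$, define a binary predicate of weight $t^i$ that holds exactly in this case. All other weights are $1$. The WFOMC is then $Z_\lambda(t)$, and we interpolate at $t=1,2,\dots$.
\end{proof}

A \emph{network} is a simple graph of maximum degree three, with a Boolean variable on each edge and a relation at each node on the incident variables. It is \emph{satisfiable} if some assignment satisfies all relations.

\begin{definition}[Universality]
The graph $G$ is \emph{$(f,p)$-universal} if the following holds for every simple graph $F$ of maximum degree three with at most $f$ nodes. There is a Boolean circuit of size $(p|V|)^{O(1)}$ that receives the relations of a network on $F$, queries one polynomial $Z_\lambda$ of $G$, and decides whether the network is satisfiable. The exponent is an absolute constant.
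\end{definition}

\begin{theorem}[Simulation Theorem]\label{thm:sim}
There is an absolute constant $C$ such that, for every integer $f\ge C$ and prime $p$, a bipartite graph $G$ is $(f,p)$-universal if
\begin{itemize}
\item[(i)] $\rw_{\F_p}(G)\ge f^C$, or
\item[(ii)] $\rw_\Q(G)\ge f^{CL}$ for some integer $L\ge1$ with $f^{CL}<\min\{2^f,p^{2^L}\}$.
\end{itemize}
\end{theorem}

\subsection{Implications of the Result}

For each $\ell$, take a circuit of size $\ell^{O(1)}$ that evaluates an $\ell$-bit formula on an assignment. With copying gates and subdivided wires, it becomes a simple graph of maximum degree three. Pinning the bits of the formula and the output gives a network that is satisfiable exactly when the formula is. Thus $(f,p)$-universality lets us decide SAT on $f^{\Omega(1)}$ bits.

\begin{corollary}\label{cor:sim}
Let $k$ be sufficiently large and $\rw_\Q(\E)\ge k$. Then SAT on $k^{\Omega(1/\log\log k)}$ bits is decided by a circuit of size $n^{O(1)}$ making WFOMC queries to the fixed sentence $\Psi_2$ with binary evidence $\E$. If $\rw_{\F_2}(\E)\ge k$, the same holds for $k^{\Omega(1)}$ bits.
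\end{corollary}

\begin{proof}
By Lemma~\ref{lem:graph}, the corresponding width of $G_\E$ is at least $k/2$. In the first case apply Theorem~\ref{thm:sim}(ii) with $L=\lceil\log\log k\rceil$ and $f=\lfloor(k/2)^{1/(CL)}\rfloor$. In the second apply part (i). Then use Lemma~\ref{lem:sentence}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Assume (H). An arbitrary class of binary evidence over a fixed vocabulary is uniformly quasi-liftable if and only if its members satisfy $\rw_\Q(\E)\le(\log n)^{O(1)}$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:alg}. Suppose the class is uniformly quasi-liftable but its width is not polylogarithmic. Fix a large constant $b$ and an integer $L\ge1$ with $2^L>bCL$. For infinitely many $n$, some member satisfies $\rw_\Q(G_\E)\ge(\log n)^{bCL}$. Put $f=\lfloor(\log n)^b\rfloor$ and choose a prime $p\in[\log n,2\log n]$. For large $n$, Theorem~\ref{thm:sim}(ii) shows that $G_\E$ is $(f,p)$-universal.

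By Lemma~\ref{lem:sentence}, $\|\Psi_p\|=(\log n)^{O(1)}$. Answering the queries with the assumed algorithm gives circuits of size $2^{(\log n)^{O(1)}}$ for SAT on $(\log n)^{\Omega(b)}$ bits, where the hidden constants do not depend on $b$. For large $b$ this contradicts (H).
\end{proof}

\begin{theorem}\label{thm:fixed}
Assume (H). If an arbitrary class of binary evidence over a fixed vocabulary is quasi-liftable for $\Psi_2$, then its members satisfy
\[
\rw_\Q(\E)\le(\log n)^{O(\log\log\log n)}\qquad\text{and}\qquad\rw_{\F_2}(\E)\le(\log n)^{O(1)}.
\]
\end{theorem}

\begin{proof}
Otherwise, for every $b$ and infinitely many $n$, Corollary~\ref{cor:sim} applies with $k=(\log n)^{b\log\log\log n}$ over $\Q$ or with $k=(\log n)^b$ over $\F_2$. Both choices decide SAT on $(\log n)^{\Omega(b)}$ bits, which gives the same contradiction.
\end{proof}

\section{Proof of the Simulation Theorem}\label{sec:proof}

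Fix $G$, $p$ and a sufficiently large $f$. Throughout this section,
\[
D=f^{25},\qquad m=f^{75},\qquad s=f^{10000},\qquad \theta=s^{48}.
\]
The \emph{trace} of a vertex $v$ on $S\subseteq V$ is $h_v=A[S,v]\in\{0,1\}^S$. For $T\subseteq V$, let $\dim_j(S,T)$ be the dimension of the space of functions $v\mapsto P(h_v)$ on $T$, where $P$ is a real homogeneous polynomial of degree $j$.

\begin{definition}[Thin Graph]
The graph $G$ is \emph{thin} if, for all $S,T\subseteq V$ with $|S|\le2^f$, there is $T'\subseteq T$ such that $|T\setminus T'|\le|S|^{43}$ and $\dim_j(S,T')\le(3D)^{j-1}|S|$ for every $j\ge1$.
\end{definition}

We first show that a graph that is not thin is universal. For a thin graph, we then pass from $\Q$ to $\F_p$, construct large sets of vertices that each hold a single value, and connect these sets by wires.

\subsection{Short Subdivisions}

The following lemma is a standard expansion argument; compare \citet{ss15}.

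\begin{lemma}\label{lem:subdiv}
Let $\Gamma$ be a nonempty graph with at most $2^{f+1}$ nodes and at least $f^5|V(\Gamma)|$ edges. Every simple graph of maximum degree three with at most $f$ nodes has a subdivision in $\Gamma$ with at most $f^4$ nodes.
\end{lemma}

\begin{proof}
Write $e(X)$ for the number of edges inside $X$. Choose a nonempty $X_0$ maximizing $\phi=e(X_0)/(|X_0|\log(2|X_0|))$. Then $|X_0|>\phi\ge f^5/(f+2)$. By maximality, a nonempty $X\subseteq X_0$ with $|X|\le|X_0|/2$ sends at least $\phi|X|\log(|X_0|/|X|)\ge\phi|X|$ edges to $X_0\setminus X$. Also $e(X)\le\phi|X|(f+2)$.

Delete any set of at most $\phi/2$ nodes from $X_0$. If $X$ is a ball in the remaining graph and $|X|\le|X_0|/2$, the next ball contains at least
\[
e(X)+\phi|X|/2\ge\Bigl(1+\frac1{2f+4}\Bigr)e(X)
\]
edges. Every ball of some radius $O(f^2)$ therefore has more than $|X_0|/2$ nodes, and the diameter is $O(f^2)$. Choose the branch nodes in $X_0$ arbitrarily. Route the edges one at a time, avoiding the other branch nodes and the interiors of earlier paths. This uses $O(f^3)\le\phi/2$ nodes.
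\end{proof}

\subsection{Analog Simulation}

\begin{lemma}\label{lem:analog}
If $G$ is not thin, then it is $(f,p)$-universal.
\end{lemma}

\begin{proof}
Let $S,T$ violate the definition. As long as some quadratic form in the traces is nonzero at some, but fewer than $|S|^{41}$, of the remaining vertices of $T$, delete those vertices. Each round lowers $\dim_2$, so the final set $T'$ satisfies $|T\setminus T'|\le|S|^{43}$.

Suppose $\dim_2(I,T')\le D|I|$ for all $I\subseteq S$. Call a monomial \emph{standard} if, as a function on $T'$, it is not a combination of lexicographically smaller monomials of the same degree. There are $\dim_j(S,T')$ standard monomials of degree $j$, and their divisors are standard. The standard quadratic monomials form a graph on $S$, possibly with loops, with at most $D|I|$ edges inside each $I$. So $S$ can be ordered with at most $2D$ later neighbours per variable. A standard monomial involves only its earliest variable and later neighbours of that variable. Hence $\dim_j(S,T')\le(2D+1)^{j-1}|S|$, contrary to the choice of $S,T$.

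We can thus fix $I\subseteq S$ with $d=\dim_2(I,T')>Dq$, where $q=|I|$. Note that $D<q\le2^f$. From now on traces are taken on $I$. Put $w_v=h_vh_v^{\mathsf T}$, regarded as a vector in $\R^{I\times I}$ with the Euclidean norm.

\emph{Step 1: a large space of matrices can be approximated.}
Deleting fewer than $q^{41}$ vertices of $T'$ does not change the span of the $w_v$. So $T'$ contains $q^{39}$ disjoint sets $T_a$, each giving a basis of this span. Put $\Sigma_a=\sum_{v\in T_a}w_vw_v^{\mathsf T}$. Its $d$ nonzero eigenvalues are at most $q^4$. Their product is a Gram determinant, and hence a positive integer. So at least $d/2$ of them are at least $q^{-4}$.

Let $\Sigma$ be the average of the $\Sigma_a$, and let $\mathcal W$ be spanned by its eigenvectors with eigenvalue at least $q^{-6}$. The trace of $\Sigma$ on $\mathcal W^\perp$ is less than $q^{-4}$. If $\dim\mathcal W<d/4$, every $\Sigma_a$ would have trace at least $q^{-4}$ on $\mathcal W^\perp$. Thus $\dim\mathcal W\ge d/4$.

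Let $X\in\mathcal W$ have norm at most $q^{-7}$, and write $X=\Sigma Y$ with $\|Y\|\le q^{-1}$. Then $q^{39}X=\sum_v\ip{w_v}Yw_v$, summed over $\bigcup_aT_a$, and all coefficients lie in $[-1,1]$. A vertex of the polytope of all such representations has at most $q^2$ coefficients different from $\pm1$. Replacing these by zero gives $\sigma\in\{0,\pm1\}^V$, with at most $q^{41}$ nonzero coordinates, such that
\begin{equation}\label{eq:round}
\text{every entry of }\ \sum_v\sigma_vw_v-q^{39}X\ \text{ has absolute value at most }q^2.
\end{equation}

\emph{Step 2: single entries can be isolated.}
Let $\Pi$ be the orthogonal projection onto $\mathcal W$. Identify each position $e\in I\times I$ with its unit vector and put $l_e=\|\Pi e\|^2$. These numbers sum to $\dim\mathcal W>Dq/4$, and those below $1/q$ contribute at most $q$. Split the others into at most $f+1$ dyadic ranges. We obtain $\beta\in(0,1]$ and a set $E_0$ of positions with
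\[
l_e\ge\max\{\beta,1/q\}\quad(e\in E_0),\qquad \beta|E_0|\ge Dq/(20f).
\]
For $e\in E_0$, the matrix $X_e=\Pi e/l_e\in\mathcal W$ has entry $1$ at $e$ and squared norm $1/l_e$.

Put $\eta=f^{-9}$ and $\zeta=\beta\eta^2/2$. Choose $I',J'\subseteq I$ by including each index in each set independently with probability $\zeta$. Call $e\in E_0\cap(I'\times J')$ \emph{good} if $X_e-e$ has norm at most $\eta$ on $I'\times J'$. Given that $e$ survives, every other position survives with probability at most $\zeta$. By Markov's inequality, $e$ is then good with probability at least $1/2$. Therefore
\[
\mathbb E\bigl[\#\text{good}-f^5(|I'|+|J'|)\bigr]\ge\tfrac12\zeta^2|E_0|-2f^5\zeta q\ge\zeta q\bigl(f^6/80-2f^5\bigr)>0.
\]
Fix an outcome for which this difference is positive. The good positions form a bipartite graph on disjoint copies of $I'$ and $J'$, to which Lemma~\ref{lem:subdiv} applies.

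\emph{Step 3: the labelling.}
Given $F$, take a subdivision $F'$ in this graph with at most $f^4$ nodes, and put equality relations at the subdividing nodes. Split the edges of $F'$ into three matchings. For such a matching $M$, the matrix $X_M=\sum_{e\in M}X_e$ has norm at most $f^4\sqrt q\le q$. Choose $\sigma$ by applying \eqref{eq:round} to $q^{-8}X_M$, and set $t=1+q^{-15}$.

Let $x$ and $y$ be $0/1$ vectors supported on the left and right nodes of $F'$, respectively. Since $(Ax)_v$ and $(Ay)_v$ are at most $q$,
\[
\ln\Bigl(1+\sigma_v\bigl(t^{(Ax)_v}-1\bigr)\bigl(t^{(Ay)_v}-1\bigr)\Bigr)=\sigma_vq^{-30}\,x^{\mathsf T}w_vy+O(|\sigma_v|q^{-42}).
\]
By \eqref{eq:round}, the sum over $v$ is $q\,x^{\mathsf T}X_My+O(1/q)$. Moreover, $x^{\mathsf T}X_My$ differs from $\sum_{ij\in M}x_iy_j$ by at most $|M|\eta f^4\le1/f$.

Let each node of $F'$ choose one bit for each incident edge, subject to its relation. For each matching, apply the construction once to these bits and once to their complements, using zero at nodes that the matching does not cover. These are the six factors of \eqref{eq:analog}. A choice of bits in which the two ends agree on exactly $a$ edges has weight between $\exp(q(a-7/f))$ and $\exp(q(a+7/f))$.

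Let $a^*$ be the number of edges of $F'$. If the network is satisfiable, then $Z_\lambda(t)\ge\exp(q(a^*-7/f))$. Otherwise $Z_\lambda(t)\le8^{f^4}\exp(q(a^*-1+7/f))$. As $q>f^{25}$, a power of two separates these bounds. It has polynomially many bits because $q\le|V|$. Everything except the relations at the nodes of $F$ is fixed in advance, so we obtain the required circuit.
\end{proof}

\subsection{From Rational Rank to Modular Rank}

The gap in Example~\ref{ex:ip} is much smaller in thin graphs. We use the modulus-amplifying polynomial $3z^2-2z^3$ \citep[see][]{bt94}. Thinness ensures that each application multiplies the rank by at most $9D^2$ instead of cubing it.

\begin{lemma}\label{lem:lift}
Let $G$ be thin, let $L\ge1$, and let $k$ be an integer with $(\theta(9D^2)^L)^{44}\le k<\min\{2^f,p^{2^L}\}$. If $\rw_\Q(G)\ge k$, then $\rw_{\F_p}(G)>\theta$.
\end{lemma}

\begin{proof}
Otherwise $A$ has a $k\times k$ submatrix $M$ that is nonsingular over $\Q$ but has rank at most $\theta$ over $\F_p$. For $i=0,\dots,L$ we find a set $S_i$ of at most $\theta(9D^2)^i$ rows and a set $T_i$ of columns of $M$ with the following property. On $T_i$, every row of $M$ is congruent modulo $p^{2^i}$ to an integer combination of the rows in $S_i$. For $i=0$, take a row basis modulo $p$ and all columns.

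Given $S_i$ and $T_i$, let $T_{i+1}\subseteq T_i$ be the set supplied by thinness. If $a\in\{0,1\}$ and $z\equiv a\pmod{p^{2^i}}$, then
\[
3z^2-2z^3\equiv a\pmod{p^{2^{i+1}}},
\]
because $1-3z^2+2z^3=(1-z)^2(1+2z)$. Apply this entrywise to the combinations representing the rows. On $0/1$ vectors, every quadratic monomial equals a cubic one. So on $T_{i+1}$ the resulting integer vectors generate a lattice of rank at most $\dim_3(S_i,T_{i+1})\le9D^2|S_i|$. Its image modulo $p^{2^{i+1}}$ is the module generated by the rows of $M$ on $T_{i+1}$. That module therefore has at most $9D^2|S_i|$ generators. By Nakayama's lemma they can be chosen among the rows of $M$, which gives $S_{i+1}$.

In total we delete at most $L(\theta(9D^2)^L)^{43}\le k/2$ columns. Choose a nonsingular square submatrix on the columns $T_L$, of order $k'\ge k/2$. Modulo $p^{2^L}$ it is congruent to an integer matrix of rank at most $|S_L|\le k'/2$. By multilinearity, its determinant is divisible by $(p^{2^L})^{\lceil k'/2\rceil}>k^{k'/2}$. This contradicts Hadamard's inequality.
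\end{proof}

\subsection{Clusters of Low Rank}

The second consequence of thinness is that traces cannot be in general position.

\begin{lemma}\label{lem:cluster}
Let $G$ be thin and $|S|=s$. Let $T$ be a union of $s^{43}$ disjoint sets whose traces on $S$ are bases of $\R^S$. Every $T_1\subseteq T$ with $|T_1|\ge|T|/2$ contains $s$ vertices whose traces have real rank at most $s^{2/5}$.
\end{lemma}

\begin{proof}
Put $N_0=s^{43}$. We first bring the traces into approximately radial isotropic position \citep{barthe98,forster02}. For a real matrix $B$ of determinant $1$, put
\[
u_v=\frac{Bh_v}{\|Bh_v\|},\qquad \Sigma=\frac1{N_0}\sum_{v\in T}u_vu_v^{\mathsf T},\qquad \phi(B)=\frac1{N_0}\sum_{v\in T}\ln\|Bh_v\|^2.
\]
By Hadamard's inequality, $\phi\ge0$. Choose $B$ with $\phi(B)$ within $1/4$ of the infimum. The average of $u_v^{\mathsf T}\Sigma^{-1}u_v$ is $1$. By concavity of $\ln$, replacing $B$ by $(\det\Sigma)^{1/(2s)}\Sigma^{-1/2}B$ adds at most $\ln\det\Sigma$ to $\phi$. Thus $\ln\det\Sigma\ge-1/4$. Since $\Sigma$ has trace $s$, its eigenvalues satisfy $\sum_i(\lambda_i-1-\ln\lambda_i)\le1/4$, so they are below $2$. With $\gamma=s^{-1/16}$, every unit vector $u$ therefore satisfies
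\begin{equation}\label{eq:spread}
\bigl|\{v\in T:|\ip u{u_v}|>\gamma^2\}\bigr|\le2N_0s^{1/4}.
\end{equation}

Thinness gives $T'\subseteq T_1$ with $|T'|\ge|T|/3$ such that $\dim_{48}(S,T')$ and $\dim_{49}(S,T')$ are at most $(3D)^{48}s\le s^{9/8}$. Call two unit vectors \emph{close} if their inner product has absolute value at least $\gamma$. At most $s^{9/8}$ vertices of $T'$ can have pairwise non-close vectors. Otherwise the matrix $(\ip{u_v}{u_{v'}}^{48})$ on $s^{9/8}+1$ of them would have unit diagonal and other entries below $s^{-3}$. It would be nonsingular, although its rank is at most $\dim_{48}(S,T')$.

By taking a maximal non-close subset, we see that any $s^3$ vertices of $T'$ include $2s$ whose vectors are close to a common \emph{centre}. Greedily choose at least $N_0/8$ disjoint such clusters, and select $b=\lfloor s^{3/4}/100\rfloor$ of them at random. A vertex $v$ of a selected cluster is \emph{spoiled} if $|\ip u{u_v}|>\gamma^2$ for the centre $u$ of another selected cluster. By \eqref{eq:spread}, the expected number of spoiled vertices is at most $20b^2s^{1/4}\le bs/5$. We can thus keep at least $b/2$ clusters, each reduced to $s$ unspoiled vertices. Denote their centres by $c_a$.

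Suppose each kept cluster has rank at least $2r$, where $r=\lfloor s^{2/5}/2\rfloor$. In cluster $a$, choose $2r$ vertices and $2r$ coordinates that give a nonsingular $0/1$ matrix $M_a$. Its singular values are at most $\sqrt s$ and have product at least $1$. So at least $r$ of them are at least $s^{-1/2}$.

Form a matrix with a row $(a,i)$ for each coordinate $i$ chosen for cluster $a$, and a column for each chosen vertex $v$. If $v$ lies in cluster $a'$, the entry is
\[
\left(\frac{\ip{c_a}{Bh_v}}{\ip{c_{a'}}{Bh_v}}\right)^{48}h_v(i).
\]
The diagonal blocks are the $M_a$. All other entries have absolute value at most $\gamma^{48}=s^{-3}$, and together they have operator norm at most $s^{5/4-3}<s^{-1/2}$. Hence the rank is at least $rb/2>s^{9/8}$. But after scaling the columns, each row is a form of degree $49$ in $h_v$, so the rank is at most $s^{9/8}$. Some kept cluster therefore has rank below $2r$.
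\end{proof}

\subsection{Blocks}

From now on, linear algebra is over $\F=\F_p$, and $\rho=\rho_\F$. We assume that $G$ is thin and $\rw_\F(G)\ge\theta$.

\paragraph{Definable Subspaces}
Consider a system with unknown vectors $x^1,x^2,\ldots\in\F^V$ that imposes, at each vertex $v$, arbitrary homogeneous linear equations on the values $x^i_v$ and $(Ax^i)_v$. The projection of its solution set to some of the vectors is called \emph{definable}. In every use below the number of vectors is bounded by an absolute constant, so linear labels can express the system. A linear map is definable if its graph is. Diagonal maps, $A$, and compositions of boundedly many definable maps are definable.

Orthogonal complements of definable subspaces are definable, and hence so are transposes of definable maps. Indeed, the solution set is $\mathcal G\cap\Lambda$, where $\mathcal G=\{(x^i,Ax^i)_i\}$ and $\Lambda$ is a product of subspaces at the vertices. A vector $w$ is orthogonal to its projection exactly when $(w,0)\in\mathcal G^\perp+\Lambda^\perp$. Here $\mathcal G^\perp=\{(-Az^i,z^i)_i\}$, and $\Lambda^\perp$ is again a product.

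\paragraph{The Tangle}
By the duality theorem for branch-width \citep{rs91,ggrw06}, there is a \emph{tangle} of order $\theta$. This is a family $\mathcal T$ of sets of cut-rank below $\theta$ that contains one side of every such cut, has no three members covering $V$, and contains no set $V\setminus\{v\}$. Put
\[
\kappa(X)=\min\bigl(\{\theta\}\cup\{\rho(Z):X\subseteq Z\in\mathcal T\}\bigr).
\]
A subset of a member, or a union of two members, is in $\mathcal T$ whenever its cut-rank is below $\theta$. Together with the submodularity of $\rho$, this shows that $\kappa$ is the rank function of a matroid on $V$, with $\kappa(V)=\theta$. We call its independent sets \emph{free}. From the definition,
\begin{equation}\label{eq:linked}
X\subseteq Z\subseteq V\setminus Y\quad\Longrightarrow\quad\rho(Z)\ge\min\{\kappa(X),\kappa(Y)\}.
\end{equation}

\begin{lemma}\label{lem:blocks}
There are $m$ disjoint free sets of size $m$, called \emph{blocks}, such that the space of vectors that are constant on each block is definable.
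\end{lemma}

\begin{proof}
Put $\mu=s^{44}$. Call $S\subseteq V$ \emph{heavy} if $\kappa(\supp Ax)>\mu$ for every nonzero $x$ supported on $S$.

\medskip\noindent\emph{Case 1: some heavy set $S$ has size $s$.}
For every proper subspace of $\F^S$, the vertices with traces outside it have $\kappa>\mu$. So we can greedily build a free set $T$ consisting of $s^{43}$ disjoint sets whose traces are bases of $\F^S$. These are also real bases.

Call a nonempty $Z\subseteq T$ a \emph{bundle} if its traces span a space of dimension at most $R=s^{2/5}$, and every proper subspace of that space misses the traces of at least $m$ vertices of $Z$. Every subset of $T$ of size at least $|T|/2$ contains a bundle. To see this, take the $s$ vertices from Lemma~\ref{lem:cluster}, whose rank over $\F$ is also at most $R$. While a proper subspace of their span misses fewer than $m$ of them, delete those. At most $mR<s$ vertices are deleted.

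We now argue as in the sunflower lemma. Start with $W=0$. Choose a maximal family of bundles whose spans have nonzero images in $\F^S/W$ forming a direct sum. If it has fewer than $m$ members, add their spans to $W$ and repeat. By maximality, each round lowers the dimension modulo $W$ of every bundle not yet inside $W$. After $R$ rounds, $W$ would contain the traces of all bundles and have dimension at most $mR^2\le s/2$. This is impossible, since at least half of $T$ would have traces outside $W$. So at some stage we find $m$ such bundles $Z_1,\dots,Z_m$.

Choose in each $Z_a$ a basis modulo $W$, and let $v_a$ be one of its members. The space $W$ is spanned by traces, and the traces span $\F^S$. Hence there is $Y\subseteq V$, containing generators of $W$ and all other members of these bases, modulo whose traces $h_{v_1},\dots,h_{v_m}$ form a basis. Require $x$ to be supported on $S$ and $Ax$ to vanish on $Y$. Then the values $(Ax)_{v_a}$ are arbitrary. For $v\in Z_a$ we have $(Ax)_v=g_v(Ax)_{v_a}$ with a fixed coefficient $g_v$. The vertices with $g_v=0$ have traces in a proper subspace of the span of $Z_a$, so at least $m$ vertices of $Z_a$ have $g_v\ne0$. Take $m$ of them as the $a$-th block and divide by $g_v$. The blocks are disjoint because their values are independent.

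\medskip\noindent\emph{Case 2: every heavy set has size below $s$.}
Let $S$ be a maximal heavy set, possibly empty. By maximality we can write $A=\Phi+E$, where the columns of $\Phi$ lie in the column space of $A[V,S]$, and every column of $E$ has a support with $\kappa\le\mu$.

We first make $E$ symmetric. As $E-E^{\mathsf T}=\Phi^{\mathsf T}-\Phi$, there are vectors $\phi_v\in\F^{2s}$ and a bilinear form $\omega$ with $E_{uv}-E_{vu}=\omega(\phi_u,\phi_v)$. While a proper subspace of the span of the remaining $\phi_v$ misses only a set with $\kappa\le10s^2\mu$, delete that set. This leaves $V'$ with $\kappa(V\setminus V')\le20s^3\mu$. If $\omega$ is nonzero on the remaining span, greedily choose a free subset of $V'$ consisting of $b=5s\mu$ disjoint bases of that span. On this set, $E-E^{\mathsf T}$ has a nonzero entry for every ordered pair of bases, so it has at least $b^2$. But each column of $E$ has at most $\mu$ nonzero entries there, which allows at most $4sb\mu<b^2$. Thus $E[V',V']$ is symmetric.

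Let $H$ be the graph on $V'$ whose edges are the nonzero off-diagonal entries of $E$. Its closed neighbourhoods satisfy $\kappa(N[v])\le\mu+1$. Choose $W\subseteq V'$ indexing a row basis of $A[V',S]$, and put $Y_0=(V\setminus V')\cup N[W]$. For $x$ supported outside $Y_0$, the vectors $Ax$ and $\Phi x$ agree on $W$. So there is $z$ supported on $S$ with $Az=Ax$ on $W$, and every such $z$ satisfies $Ax-Az=Ex$ on $V'$. Hence the map $x\mapsto(Ex)|_{V'}$ is definable for these $x$.

Next, let $Y\supseteq Y_0$ satisfy $\kappa(Y)+s<\theta/2$. We claim that $H-Y$ has a unique component $K(Y)$ with $\kappa(V\setminus K(Y))<\theta/2$. Choose $\widehat Y\in\mathcal T$ containing $Y$ with $\rho(\widehat Y)=\kappa(Y)$. Every union of components of $H-\widehat Y$ has cut-rank at most $\rho(\widehat Y)+\rank\Phi<\theta/2$. If all components were in $\mathcal T$, adding them to $\widehat Y$ one at a time would give $V\in\mathcal T$. So the complement of some component is in $\mathcal T$, and that component lies inside a component of $H-Y$. Uniqueness follows from $\kappa(V)=\theta$. It implies that $K(Y)$ shrinks as $Y$ grows.

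We now use the path argument of \citet{gyarfas87}. Given $Y$, choose $v_1\in K(Y)$, and write $Y^0=Y$ and $Y^i=Y\cup N[\{v_1,\dots,v_i\}]$. We maintain that $N[v_i]$ meets $K(Y^{i-1})$. While $\kappa(Y^i)<\kappa(Y)+2m$, the component $K(Y^i)$ is a proper subset of the connected set $K(Y^{i-1})$. So some $v_{i+1}\in K(Y^{i-1})\cap N[v_i]$ has a neighbour in $K(Y^i)$. It differs from $v_i$ and lies outside $Y^{i-1}$. We end with an induced path $P$ avoiding $Y$ such that
\[
\kappa(Y)+2m\le\kappa(Y\cup N[P])\le\kappa(Y)+2m+\mu+1.
\]
Choose a free set of size $2m$ in $N[P]\setminus Y$. For a uniformly random vector $g$ supported on $P$, each chosen vertex outside $P$ has $(Eg)_v\ne0$ with probability at least $1/2$. Hence there are $g$ and a subset $B$ of $m$ chosen vertices, each of which lies on $P$ or has $(Eg)_v\ne0$.

Starting from $Y_0$, do this $m$ times, each time replacing $Y$ by $Y\cup N[P]\cup N[B]$. All sets $Y$ and $Y^i$ that occur have $\kappa=O(s^{47})$, so the claim about $K$ applies throughout. The resulting paths $P_a$ are disjoint and mutually non-adjacent. The blocks $B_a$ are disjoint, and $B_a$ avoids $N[P_{a'}]$ for $a'\ne a$.

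Finally, let $x$ be supported on the paths, and split it into three vectors by position along the paths modulo $3$. Applying $E$ to these vectors lets each path vertex read the value of its predecessor, up to a known nonzero factor. So we can require $x$ to equal a constant $\xi_a$ on each $P_a$. Multiplying $x$ coordinatewise by $\sum_a g_a$ and applying $E$ gives the value $\xi_a(Eg_a)_v$ at each $v\in B_a\setminus P_a$. Thus every vertex of $B_a$ can read $\xi_a$.
\end{proof}

\subsection{Wiring the Blocks}

A \emph{switchboard} is a bipartite graph, each of whose sides is a copy of a subset of $V$, such that for every matching $M$ in it the space $\{(x,y):x_i=y_j\text{ for all }ij\in M\}$ is definable. The next proof follows the plan of \citet{rw12} for grid-like minors: either two linkages cross densely, or we can pick compatible pieces of all of them. Here codewords take the place of paths.

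\begin{lemma}\label{lem:switch}
There is a nonempty switchboard $\Gamma$ with $f^{O(1)}$ nodes and at least $f^5|V(\Gamma)|$ edges.
\end{lemma}

\begin{proof}
Put $\ell=2f^5$, $r=\ell^4$ and $b=9\ell^{10}$, so that $rb\le m$. From $r$ different blocks, greedily choose subsets $X_1,\dots,X_r$ of size $b$ whose union $X$ is free. From $2\ell$ further blocks, choose subsets $B_\alpha$ of size $rb$. We call the indices $\alpha$ \emph{ports}, half of them left and half right. Each of these sets has one representative vertex, whose value can be copied to the whole set by Lemma~\ref{lem:blocks}.

Let $\mathcal C$ be the space of $u\in\F^V$ with $u_v=(Au)_v$ for all $v$ on one side of the bipartite graph $G$. It is definable. A direct computation gives
\[
\dim\mathcal C|_Z+\dim\mathcal C|_{V\setminus Z}-\dim\mathcal C=\rho(Z),
\]
so $\rho$ is the connectivity function of the matroid of $\mathcal C$. The linking theorem of \citet{tutte65} says that, for disjoint sets $X,Y$ in a matroid, some minor on $X\cup Y$ has connectivity $\min_{X\subseteq Z\subseteq V\setminus Y}\rho(Z)$ between $X$ and $Y$.

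By \eqref{eq:linked}, we can therefore partition $V\setminus(X\cup B_\alpha)$ into $Z_\alpha$ and $K_\alpha$ as follows. The words of $\mathcal C$ vanishing on $Z_\alpha$, restricted to $X\cup B_\alpha$, form the graph of an invertible map $\F^X\to\F^{B_\alpha}$. The words of $\mathcal C^\perp$ vanishing on $K_\alpha$ restrict to its orthogonal complement, which is also such a graph. Setting further coordinates to zero makes the extensions from $X$ unique. We obtain definable linear maps
\[
\pi_\alpha:\F^X\to\mathcal C,\qquad\pi^*_\alpha:\F^X\to\mathcal C^\perp
\]
that extend their arguments, and the supports of $\pi_\alpha(\xi)$ and $\pi^*_\alpha(\xi')$ meet only inside $X\cup B_\alpha$.

\emph{Two linkages.}
Fix ports $\alpha\ne\beta$. Choose $y_i\in\pi_\alpha(\F^{X_i})$ and $z_j\in\pi^*_\beta(\F^{X_j})$, for $1\le i,j\le r$, so as to maximize the dimension of
\[
\mathcal W=\operatorname{span}\bigl\{(y_i(v)z_j(v))_{i,j}:v\in V\bigr\}\subseteq\F^{r\times r}.
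\]
Let $Y_{\alpha\beta}$ be a set of at most $r^2$ vertices whose matrices span $\mathcal W$. Let $\Gamma_{\alpha\beta}$ be the bipartite graph of the positions $(i,j)$ whose unit matrices lie in $\mathcal W$.

This graph is a switchboard on the representatives of the $X_i$. Indeed, every matrix in $\mathcal W$ is realized by composing $x\mapsto\sum_ix_iy_i$, a diagonal map, and the transpose of $x\mapsto\sum_jx_jz_j$. All three maps are definable. We are done if $\Gamma_{\alpha\beta}$ has at least $\ell r$ edges, so assume that all these graphs have fewer.

Suppose $y\in\pi_\alpha(\F^{X_i})$ and $z\in\pi^*_\beta(\F^{X_j})$ vanish on $Y_{\alpha\beta}$. Adding $y$ to $y_i$, or $z$ to $z_j$, or both, preserves the matrices at $Y_{\alpha\beta}$. By maximality it preserves $\mathcal W$. At any vertex $v$, the alternating sum of the four resulting matrices is $y(v)z(v)$ times the unit matrix at $(i,j)$. Therefore
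\begin{equation}\label{eq:disjoint}
(i,j)\notin\Gamma_{\alpha\beta}\quad\Longrightarrow\quad\supp y\cap\supp z=\emptyset.
\end{equation}

\emph{All linkages.}
We show that the complete bipartite graph on the ports is a switchboard. It has $\ell^2=f^5\cdot2\ell$ edges, and it suffices to treat a perfect matching. Give each matched pair an independent uniform index in $\{1,\dots,r\}$, and write $i(\alpha)$ for the index of port $\alpha$. With probability at least $1-(\ell^2+2\ell^3)/r>0$, different pairs have different indices and $(i(\alpha),i(\beta))\notin\Gamma_{\alpha\beta}$ for all distinct ports on the same side. Fix such a choice.

The union $Y$ of all $Y_{\alpha\beta}$ has size at most $4\ell^{10}<b/2$. Requiring $\pi_\alpha(\xi)$, or $\pi^*_\alpha(\xi')$, to vanish on $Y$ leaves a subspace of $\F^{X_{i(\alpha)}}$ of dimension greater than $b/2$. Two such subspaces cannot be orthogonal. So we can choose $y^\alpha=\pi_\alpha(\xi)$ and $z^\alpha=\pi^*_\alpha(\xi')$ vanishing on $Y$ with $\ip\xi{\xi'}=1$. Since $\ip{y^\alpha}{z^\alpha}=0$, their inner product on $B_\alpha$ is $-1$. By \eqref{eq:disjoint}, $y^\alpha$ and $z^\beta$ have disjoint supports for distinct ports on the same side.

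Let $x$ be constant on the blocks, with value $x_\alpha$ on $B_\alpha$ and $\bar x_i$ on $X_i$. For one side, require a word $u\in\mathcal C$ such that
\[
u(v)=x(v)\,y^\alpha(v)\qquad\text{for every port $\alpha$ on that side and every }v\in\supp z^\alpha.
\]
These are linear equations at single vertices. They imply $0=\ip u{z^\alpha}=\bar x_{i(\alpha)}-x_\alpha$. Conversely, if $\bar x_{i(\alpha)}=x_\alpha$ for all these ports, then $u=\sum_\alpha x_\alpha y^\alpha$ satisfies the equations. Imposing this for both sides forces exactly the equalities between matched ports.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
If $G$ is not thin, apply Lemma~\ref{lem:analog}. Otherwise, for sufficiently large $C$, we have $\rw_{\F_p}(G)\ge\theta$. This is immediate in case (i) and follows from Lemma~\ref{lem:lift} with $k=f^{CL}$ in case (ii). By Lemmas~\ref{lem:switch} and~\ref{lem:subdiv}, a switchboard contains a subdivision of the given graph $F$.

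Split its edges into three matchings, and use six vectors to hold the values at their ends. Linear labels enforce the equalities along the matchings, equality at the subdividing nodes, and the given relations at the nodes of $F$. Only the last of these depend on the input. The network is satisfiable exactly when $Z_\lambda(e^{2\pi i/p})\ne0$, which we test by dividing $Z_\lambda(t)$ by $1+t+\dots+t^{p-1}$.
\end{proof}

\section{Conclusion}

Under (H), and with unary evidence and weights in the input, polylogarithmic rational rank-width is exactly what makes a class of binary evidence uniformly quasi-liftable. Bounded treewidth and bounded Boolean rank are two special cases of this condition. Two questions remain. The first is whether the factor $\log\log\log n$ can be removed for a fixed sentence; it enters only through Lemma~\ref{lem:lift}. The second is the exact boundary for polynomial time. Bounded width cannot be that boundary, since the running time of \citet{kula25} remains polynomial for logarithmic treewidth.

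\begin{thebibliography}{99}
\small
\bibitem[Barthe(1998)]{barthe98} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae} 134, 1998.
\bibitem[Beame et~al.(2015)]{beame15} P.~Beame, G.~Van den Broeck, E.~Gribkoff, and D.~Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.
\bibitem[Beigel and Tarui(1994)]{bt94} R.~Beigel and J.~Tarui. On ACC. \emph{Computational Complexity} 4, 1994.
\bibitem[Chandrasekaran et~al.(2008)]{csh08} V.~Chandrasekaran, N.~Srebro, and P.~Harsha. Complexity of inference in graphical models. In \emph{UAI}, 2008.
\bibitem[Courcelle and Oum(2007)]{co07} B.~Courcelle and S.~Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. \emph{J. Combin. Theory B} 97, 2007.
\bibitem[Forster(2002)]{forster02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
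\bibitem[Ganian et~al.(2014)]{ganian14} R.~Ganian, P.~Hlin\v{e}n\'y, A.~Langer, J.~Obdr\v{z}\'alek, P.~Rossmanith, and S.~Sikdar. Lower bounds on the complexity of $\mathrm{MSO}_1$ model-checking. \emph{J. Comput. Syst. Sci.} 80, 2014.
\bibitem[Geelen et~al.(2006)]{ggrw06} J.~Geelen, B.~Gerards, N.~Robertson, and G.~Whittle. Obstructions to branch-decomposition of matroids. \emph{J. Combin. Theory B} 96, 2006.
\bibitem[Gy\'arf\'as(1987)]{gyarfas87} A.~Gy\'arf\'as. Problems from the world surrounding perfect graphs. \emph{Zastosowania Matematyki} 19, 1987.
\bibitem[Kotek(2012)]{kotek12} T.~Kotek. Complexity of Ising polynomials. \emph{Combinatorics, Probability and Computing} 21, 2012.
\bibitem[Kreutzer and Tazari(2010)]{kt10} S.~Kreutzer and S.~Tazari. Lower bounds for the complexity of monadic second-order logic. In \emph{LICS}, 2010.
\bibitem[K\r{u}la et~al.(2025)]{kula25} V.~K\r{u}la, Q.~Kuang, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174, 2025.
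\bibitem[Ku\v{z}elka(2021)]{kuzelka21} O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{J. Artif. Intell. Res.} 70, 2021.
\bibitem[Kwisthout et~al.(2010)]{kbg10} J.~Kwisthout, H.~Bodlaender, and L.~van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In \emph{ECAI}, 2010.
\bibitem[Marx(2010)]{marx10} D.~Marx. Can you beat treewidth? \emph{Theory of Computing} 6, 2010.
\bibitem[Oum et~al.(2014)]{osv14} S.~Oum, S.~H. S{\ae}ther, and M.~Vatshelle. Faster algorithms for vertex partitioning problems parameterized by clique-width. \emph{Theoret. Comput. Sci.} 535, 2014.
\bibitem[Oum and Seymour(2006)]{os06} S.~Oum and P.~Seymour. Approximating clique-width and branch-width. \emph{J. Combin. Theory B} 96, 2006.
\bibitem[Reed and Wood(2012)]{rw12} B.~Reed and D.~Wood. Polynomial treewidth forces a large grid-like-minor. \emph{European J. Combin.} 33, 2012.
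\bibitem[Robertson and Seymour(1991)]{rs91} N.~Robertson and P.~Seymour. Graph minors. X. Obstructions to tree-decomposition. \emph{J. Combin. Theory B} 52, 1991.
\bibitem[Shapira and Sudakov(2015)]{ss15} A.~Shapira and B.~Sudakov. Small complete minors above the extremal edge density. \emph{Combinatorica} 35, 2015.
\bibitem[Tutte(1965)]{tutte65} W.~T. Tutte. Menger's theorem for matroids. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem[Van den Broeck(2011)]{vdb11} G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}, 2011.
\bibitem[Van den Broeck and Darwiche(2013)]{vd13} G.~Van den Broeck and A.~Darwiche. On the complexity and approximation of binary evidence in lifted inference. In \emph{NIPS}, 2013.
\bibitem[Van den Broeck and Davis(2012)]{vd12} G.~Van den Broeck and J.~Davis. Conditioning in first-order knowledge compilation and lifted probabilistic inference. In \emph{AAAI}, 2012.
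\bibitem[Van den Broeck et~al.(2014)]{vmd14} G.~Van den Broeck, W.~Meert, and A.~Darwiche. Skolemization for weighted first-order model counting. In \emph{KR}, 2014.
\bibitem[Zheng et~al.(2026)]{zheng26} F.~Zheng, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka. Scaling exact lifted inference with boundary profile decompositions. arXiv:2612.16720, 2026.
\end{thebibliography}

\end{document}
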